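\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Second order large deviations for the lasso diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract:}
We determine the second term of the Laplace principle for the diffusion
$dX^\eps=-\{A^\top(AX^\eps-y)+\mu\sgn(X^\eps)\}dt+\eps\,dW$.
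The test functional is a Lipschitz function of finitely many marginals plus a running cost with bounded Lipschitz gradient. For every matrix $A$, and with no assumption on the optimal paths, the Laplace functional equals the infimum of an explicit corrected action up to $o(\eps^{4/3})$. The correction is given by a Robin eigenvalue of the Airy operator. For almost every $A$ we deduce a two-term expansion of the logarithm of the transition density.}

\section{Introduction}

Fix a vector $y\in\R^n$, an $n\times d$ matrix $A$, a number $\mu>0$ and a point $x_0\in\R^d$. The lasso \cite{Ti} is the set of minimizers of the convex function
$U(x)=\frac12|Ax-y|^2+\mu\sum_i|x_i|$. Put $Q=A^\top A$ and $f(x)=A^\top(y-Ax)$. Let $\Sgn(u)=\{\sgn u\}$ for $u\ne0$ and $\Sgn(0)=[-1,1]$. The lasso diffusion is the solution on $[0,1]$ of
\begin{equation}\label{sde}
dX^\eps=\{f(X^\eps)-\mu s\}\,dt+\eps\,dW,\qquad s_i\in\Sgn(X_i^\eps),\qquad X^\eps(0)=x_0 .
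\end{equation}
The element $\xi(x)$ of least norm in the subdifferential $\partial U(x)$ is
\[
\xi_i(x)=\mu\sgn(x_i)-f_i(x)\ \text{ if }x_i\neq0,\qquad
\xi_i(x)=-\sgn(f_i(x))\,(|f_i(x)|-\mu)_+\ \text{ if }x_i=0 .
\]
The function $V=\frac12|\xi|^2$ is lower semicontinuous. The action of a path $\psi\in H^1$ with $\psi(0)=x_0$ is
\begin{equation}\label{action}
I(\psi)=\frac12\int_0^1|\dot\psi+\xi(\psi)|^2dt
=U(\psi(1))-U(x_0)+\int_0^1\Big(\frac12|\dot\psi|^2+V(\psi)\Big)dt ,
\end{equation}
and $I=+\infty$ on all other paths. The two expressions agree because $\dot\psi_i=0$ a.e.\ on $\{\psi_i=0\}$. The main result of Dermoune, Es-Sebaiy and Ouknine \cite{DEO} is the Laplace principle: for bounded continuous $h$,
\begin{equation}\label{laplace}
H^\eps(h):=-\eps^2\log\E\,e^{-h(X^\eps)/\eps^2}\ \longrightarrow\ H^0(h):=\min\,(I+h)\qquad(\eps\to0).
\end{equation}

Limits of this kind are also known for drifts with one hyperplane of discontinuity \cite{BDE,CS}, for discontinuous coefficients in dimension one \cite{KS}, and for maximal monotone drifts \cite{RXZ}, a class which contains \eqref{sde}. These results give the first term only. For smooth data and nondegenerate minimizers the next term is of order $\eps^2$ \cite{BA}. The scalar dry friction equation is studied by path integrals in \cite{CBTJ}.

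Our aim is to find the next term in \eqref{laplace}, for the class of functionals \eqref{class} below. It has order $\eps^{4/3}$, and it can be nonzero even for $h(\psi)=\psi_1(1)$. Its origin is the following. Suppose that an optimal path runs inside the hyperplane $\{x_i=0\}$. If $|f_i|<\mu$, the hyperplane attracts the diffusion and nothing is paid at this order. If $|f_i|>\mu$, one side is more expensive than the other, and the hyperplane acts as a hard wall. In the window $|f_i|-\mu=O(\eps^{2/3})$ it acts as a partially reflecting wall, and the path can adjust the reflection through its other coordinates.

The closest earlier results concern actual walls. Airy corrections appear in the heat kernel outside a convex obstacle, see Ikeda and Kusuoka \cite{IK} and Hsu \cite{Hsu}, and for Brownian motion above a barrier, see Ferrari and Spohn \cite{FS}. We know of no second order result for \eqref{sde} in dimension $d\ge2$. Here the optimal paths may be nonunique or degenerate, may lie in several hyperplanes at once, and may change regime infinitely often.

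\section{Expansion as $\eps\to0$}

We consider the functionals
\begin{equation}\label{class}
h(\psi)=g(\psi(t_1),\dots,\psi(t_l))+\int_0^1\ell(t,\psi(t))\,dt .
\end{equation}
Here $g$ is Lipschitz, $\ell$ is continuous, and the gradient $\nabla\ell$ in $x$ is continuous, bounded, and Lipschitz in $x$ uniformly in $t$. The set $\M$ of minimizers of $I+h$ is nonempty and compact. The \emph{force} along a path $\psi$ is
\[
\lambda^\psi(t)=Q\,\xi(\psi(t))+\nabla\ell(t,\psi(t)).
\]

Let $a_1\approx-2.338$ and $a_1'\approx-1.019$ be the largest zeros of the Airy function $\Ai$ and of $\Ai'$. On $(a_1,\infty)$ the function $q=\Ai'/\Ai$ satisfies
$q'(z)=z-q(z)^2=-\Ai(z)^{-2}\int_z^\infty\Ai^2<0$, and it decreases from $+\infty$ to $-\infty$. For $\lambda>0$ and $b\in\R$ put $\kappa=(2\lambda)^{1/3}$, let $z(b)$ be the root of $\kappa q(z)=b$, and set
\[
e(\lambda,b)=\tfrac12\big(b_-^2-\kappa^2z(b)\big),\qquad e(0,b)=0 .
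\]
Thus $e-\frac12b_-^2$ is the lowest eigenvalue of $-\frac12\phi''+\lambda x\phi$ on $(0,\infty)$ under the Robin condition $\phi'(0)=b\phi(0)$. For $b\le0$ we have $e=-\frac12\kappa^2q'(z(b))$, and $q'(z)\to0$ as $z\to\infty$. It follows that $0\le e\le C\lambda^{2/3}$ and that $e$ extends continuously to $[0,\infty)\times[-\infty,\infty]$, with
\[
e(\lambda,-\infty)=0,\qquad e(\lambda,0)=2^{-1/3}|a_1'|\lambda^{2/3},\qquad e(\lambda,+\infty)=2^{-1/3}|a_1|\lambda^{2/3}.
\]
Define
\begin{align*}
J_\eps(\psi)&=\sum_{i=1}^d\int_0^1\1_{\{|\psi_i|\le\eps\}}\;e\Big(|\lambda_i^\psi|,\frac{|f_i(\psi)|-\mu}{\eps^{2/3}}\Big)dt,\\
J(\psi)&=2^{-1/3}|a_1|\sum_{i=1}^d\int_0^1\1_{\{\psi_i=0,\ |f_i(\psi)|>\mu\}}\,|\lambda^\psi_i|^{2/3}dt .
\end{align*}

\begin{theorem}\label{main}
For all $A,y,\mu,x_0$ and every $h$ of the form \eqref{class},
\[
H^\eps(h)=\inf_\psi\big\{I(\psi)+h(\psi)+\eps^{4/3}J_\eps(\psi)\big\}+o(\eps^{4/3}).
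\]
\end{theorem}

\begin{corollary}\label{cor}
1) Let $h$ be of the form \eqref{class}. Suppose that for all $\varphi\in\M$ and all $i$ the set $\{t:\varphi_i=0,\ |f_i(\varphi)|=\mu,\ \lambda_i^\varphi\ne0\}$ has measure zero. Then
\begin{equation}\label{two}
H^\eps(h)=H^0(h)+\eps^{4/3}\min_{\M}J+o(\eps^{4/3}).
\end{equation}
2) Fix $y$ and $\mu$. For Lebesgue almost every $A$, the expansion \eqref{two} holds with $\ell=0$ for all $x_0$, all $t_1,\dots,t_l$ and all Lipschitz $g$.

\noindent 3) For the same matrices $A$ and all $x_0,x_1\in\R^d$, the continuous density $p^\eps$ of $X^\eps(1)$ satisfies
\[
\log p^\eps(x_1)=-\eps^{-2}\min_{\psi(1)=x_1}I(\psi)-\eps^{-2/3}\big(\min J+o(1)\big).
\]
Here $J$ is computed with $\ell=0$ and is minimized over the paths attaining the first minimum.
\end{corollary}

Section \ref{last} shows that $\min J$ can be positive and that the hypothesis in 1) cannot be dropped.

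To prove Theorem \ref{main} we switch off the noise on a small set of times that contains the changes of regime. We then condition the tilted law so that its drift is almost deterministic. This makes the coordinates almost independent and leaves scalar problems. The conditioning is in the spirit of the mean field approximations of \cite{CD,El}.

\section{Preliminary results}

Throughout, $\delta=\eps^{2/3}$, so that $\delta^2=\eps^{4/3}$ and $\delta^3=\eps^2$. Limits are taken along a sequence $\eps\to0$ whose index is omitted. We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_2$ for the norm of $L^2(dt)$, and $\int v$ for the primitive of $v$. A \emph{control} is a progressively measurable process $v$ with $\E\|v\|_2^2<\infty$, on some filtered space carrying the Brownian motion $W$. We put $\Var(v)=\E\|v-\E v\|_2^2$. If $D$ is a finite union of intervals, $W^D=\int\1_D\,dW$.

\medskip\noindent{\bf I) The solution map.}

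\begin{lemma}\label{lip}
For continuous $w$ with $w(0)=0$, the equation $x=x_0+\int(f(x)-\mu s)+w$, $s_i\in\Sgn(x_i)$, has a unique solution $\Gamma(w)$. It is Lipschitz in $(x_0,w)$ for the uniform norm. For two scalar equations $x=z-k$ and $x'=z'-k'$ with $k=\mu\int s$, $k'=\mu\int s'$, $s\in\Sgn(x)$, $s'\in\Sgn(x')$, one has
\[
\|k-k'\|\le\|z-z'\|,\qquad\|x-x'\|\le2\|z-z'\| .
\]
\end{lemma}

\begin{proof}
Whenever $k-k'>\|z-z'\|$ we have $x<x'$, so $k-k'$ is nonincreasing. This gives the scalar bounds. Apply them to each coordinate on $[0,t]$ and use Gronwall's lemma. Existence follows by smoothing the sign and using Ascoli's theorem; see also \cite{Ce}.
\end{proof}

Thus $X^\eps=\Gamma(\eps W)$. Also $I(\psi)=\min\{\frac12\|v\|_2^2:\Gamma(\int v)=\psi\}$, and the minimum is attained only at $v=\dot\psi+\xi(\psi)$.

\begin{lemma}\label{stick}
Let $Y$ be a scalar process on $[t_-,t_+]$ with noise $\eps\,dW^D$. Suppose that its drift is at most $-c+|u|$ on $\{Y>0\}$, where $c>0$. Then
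\[
\sup_t\E Y_+(t)\le\E Y_+(t_-)+\frac1{2c}\E\|u\|_2^2+\frac{\eps^2}{c}.
\]
\end{lemma}

\begin{proof}
We have $-c+|u|\le-c/2+u^2/(2c)$. Integrate from the last time before $t$ at which $Y\le0$, or from $t_-$ if there is none. The supremum over $t'\le t$ of $\eps(W^D(t)-W^D(t'))-\frac c2(t-t')$ is stochastically dominated by an exponential variable of mean $\eps^2/c$.
\end{proof}

\noindent{\bf II) The scalar problem.}
Let $D$ be a compact interval inside $(t_-,t_+)$. Let $\beta,\nu$ be deterministic functions, which may depend on $\eps$. Consider
\begin{equation}\label{cell}
dY=(u+r-\beta_-)\,dt+\eps\,dW^D,\quad r\in\mu(1-\Sgn Y),\qquad
\cE(u)=\E\int_{t_-}^{t_+}\Big(\frac12u^2+\nu Y+\beta_+r\Big)dt .
\end{equation}

\begin{lemma}\label{airy}
For $\lambda,\eta>0$ there is $\eta'>0$ with the following property. Assume that
\[
t_+-t_-\le\eta',\quad|\nu-\lambda|\le\eta',\quad\beta\ge-\mu,\quad|\beta|+|\dot\beta|=O(1),\quad|\dot\beta|\le\eta'(1+|\beta|/\delta).
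\]
Then the following holds for small $\eps$.

1) If $Y(t_-)=O(\eps^2)$, every control satisfies
$\cE(u)-\eta'\E\|u\|_2^2\ge\delta^2\int_D(e(\lambda,\beta/\delta)-\eta)\,dt$.

2) If $Y(t_-)=0$, some control gives $Y(t_+)=0$ and
$\cE(u)+\eta'\E\|u\|_2^2\le\delta^2\int_D(e(\lambda,\beta/\delta)+\eta)\,dt$.
\end{lemma}

\begin{proof}
Constants $C_0$ depend on $\lambda,\eta,\mu$ only. Put $x=Y/\delta^2$ and $b=\beta/\delta$. On $D$ we have $r=2\mu\1_{\{x<0\}}$ a.e. There, for a function $\Phi(x,b)$, the drift of $\eps^2\Phi$ plus $\frac12u^2+\lambda Y_++\beta_+r$ equals
\begin{equation}\label{ito}
\tfrac12(u+\delta\Phi_x)^2+\delta^2\big(\cH\Phi+\Phi_b\dot\beta\big),
\end{equation}
where
\[
\cH\Phi=\lambda x_+-\tfrac12\Phi_x^2-b_-\Phi_x+\tfrac12\Phi_{xx}+\frac{2\mu}{\delta}\1_{\{x<0\}}(b_++\Phi_x).
\]

1) Fix $b^0\in(-\infty,\infty]$, with the convention $z(\infty)=a_1$. Take $z'$ slightly larger than $z(b^0)$. For $x\ge0$ put
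\[
\phi(x)=\exp(b^0_-x)\Ai(\kappa x+z'),\qquad\Phi=-\log(\phi+c),\quad c>0 .
\]
At $b=b^0$ we get $\cH\Phi=(e'\phi+c\lambda x)/(\phi+c)$, where $e'=\frac12((b^0_-)^2-\kappa^2z')$ is close to $e(\lambda,b^0)$. This expression is at least $e'$ where $\lambda x\ge e'$, and it tends to $e'$ locally uniformly as $c\to0$. Also $b^0_++\Phi_x(0)>0$ for small $c$, since $q$ is strictly decreasing.

Extend $\Phi$ to a $C^2$ function that is constant near $-\infty$. We require on $x\le0$ that $\Phi_x\ge0$ if $b^0\le0$, and that $\inf\Phi_x>-b^0$ if $b^0>0$. Then $\Phi,\Phi_x,\Phi_{xx}$ are bounded. For $b$ near $b^0$, the last term of $\cH\Phi$ is nonnegative, and it is at least of order $1/\delta$ on a fixed interval to the left of $0$. Hence, for $b$ in a neighbourhood of $b^0$ and small $\delta$,
\begin{equation}\label{sub}
\cH\Phi\ge e(\lambda,b)-\eta/4-C_0x_-\qquad\text{for all }x .
\end{equation}
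Near $b^0=-\infty$ the function $\Phi=0$ satisfies \eqref{sub}.

The operator $\cH$ is concave in $\Phi$. A finite partition of unity on $[-\infty,\infty]$ therefore gives one bounded function $\Phi(x,b)$ that satisfies \eqref{sub} for all $b$. Its derivative $\Phi_b$ is bounded and vanishes for large $|b|$, so $|\Phi_b\dot\beta|\le C_0\eta'$. For small $\eta'$, \eqref{ito} gives
\[
\E\int_D\Big(\frac12u^2+\lambda Y_++\beta_+r+C_0Y_-\Big)dt\ge\delta^2\int_D\Big(e(\lambda,\beta/\delta)-\frac\eta2\Big)dt-O(\eps^2).
\]
Lemma \ref{stick}, applied to $-Y$, gives $\E\int_{t_-}^{t_+}Y_-\,dt\le C_0\eta'\E\|u\|_2^2+O(\eps^2)$. Multiply the last display by $1-\vartheta$, where $0<\vartheta<1$ and $\vartheta\sup_be(\lambda,b)\le\eta/4$. Taking $\eta'$ small compared with $\vartheta$ yields 1).

2) Choose $K>0$ with $e(\lambda,-K)\le\eta/4$. Put
\[
\Phi(x,b)=-\log\Ai(\kappa x_++z(b))-b_-x_++b_+x_-\qquad(b\ge-K),
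\]
and $\Phi(x,b)=\Phi(x,-K)$ for $b<-K$. This function is bounded below and convex in $x$. Its derivative $\Phi_x$ is Lipschitz in $x$ and equals $-b_+$ for $x\le0$. For $x>0$ and $b\ge-K$ we have $\cH\Phi=e(\lambda,b)$. For $x>0$ and $b<-K$ we have $\cH\Phi\le e(\lambda,-K)$, because $\Phi_x\ge0$. For $x<0$ we have $\cH\Phi\le0$. Since $|z'(b)|\le C_0/(1+b^2)$ for $b\ge-K$, we also have
\[
|\Phi_b|\le C_0\frac{1+x_+}{1+|b|}+x_-,\qquad\Phi(0,\beta/\delta)=O(|\log\eps|).
\]

Take $u=0$ before $D$, so that $Y=0$ there, and $u=-\delta\Phi_x$ on $D$. On $\{Y<0\}$ the drift is at least $\mu$, so $\E Y_-=O(\eps^2)$ by Lemma \ref{stick}. The function $x\,q(\kappa x+a_1)$ is bounded above on $x>0$. Hence $Y$ times its drift is at most $C_0\eps^2$, and $\E Y^2=O(\eps^2)$. The It\^o--Krylov formula and \eqref{ito} give
\[
\E\int_D\Big(\frac12u^2+\lambda Y_++\beta_+r\Big)dt\le\delta^2\int_D\Big(e(\lambda,\beta/\delta)+\frac\eta4\Big)dt+C_0\eta'\,\E\int_D(\delta^2+Y_+)\,dt+o(\delta^2).
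\]
After the right end $t'$ of $D$, take $u=-Y(t')/\sqrt\eps$ until $Y$ vanishes, and $u=0$ afterwards. The return takes time at most $\sqrt\eps$. It adds $O(\eps^{3/2})=o(\delta^2)$ to $\cE(u)$ and to $\E\|u\|_2^2$. This proves 2) for small $\eta'$.
\end{proof}

\noindent{\bf III) Paths close to a minimizer.}
Fix $\varphi\in\M$ and put $v^0=\dot\varphi+\xi(\varphi)$. For $\rho\ge0$ let $h_\rho$ be the functional \eqref{class} with running cost
\[
\ell_\rho(t,x)=\ell(t,x)+\sqrt{1+(|x-\varphi(t)|-\rho)_+^2}-1 .
\]
The gradient of the added term is bounded by $1$ and is $1$-Lipschitz.

\begin{lemma}\label{conv}
Let $\rho\to0$, let $v$ be controls, and let $X=\Gamma(\int v+\eps W^D)$, where $D$ may be empty. If $\limsup\E[\frac12\|v\|_2^2+h_\rho(X)]\le H^0(h)$, then $\E\|v-v^0\|_2^2\to0$ and $\E\|X-\varphi\|\to0$.
\end{lemma}

\begin{proof}
Put $\psi=\Gamma(\int v)$. By Lemma \ref{lip}, $\E\|X-\psi\|\to0$ and $\E\|v\|_2^2$ is bounded. Since $\frac12\|v\|_2^2+h(\psi)\ge H^0(h)$, we get $\E(h_\rho-h)(\psi)\to0$. With the bound on $\E\|\dot\psi\|_2^2$ this gives $\E\|\psi-\varphi\|\to0$. Therefore $\limsup\E\|v\|_2^2\le\|v^0\|_2^2$. Every weak limit point of $\E v$ has the form $\dot\varphi-f(\varphi)+\mu s$ with $s_i\in\Sgn(\varphi_i)$. Its norm is at most $\|v^0\|_2$, so it equals $v^0$. Now expand $\E\|v-v^0\|_2^2$.
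\end{proof}

We shall also use the following fact, valid on any time interval:
\begin{equation}\label{meas}
\text{if $\psi\to\varphi$ uniformly and the actions converge, then $\xi(\psi)\to\xi(\varphi)$ in measure.}
\end{equation}
Indeed, $\int|\dot\psi|^2dt$ and $\int V(\psi)dt$ are lower semicontinuous, so by \eqref{action} both converge. As $V$ is lower semicontinuous, $V(\psi)\to V(\varphi)$ in $L^1$. Finally, $\partial U$ has a closed graph and its element of least norm is unique.

The \emph{type} of a time $t$ is the list of the signs of $\varphi_i(t)$ and $f_i(\varphi(t))\pm\mu$, $1\le i\le d$. A time $t_0\in(0,1)\setminus\{t_1,\dots,t_l\}$ is \emph{regular} if it is a density point of the set of times of its own type. Almost every time is regular. For regular $t_0$ put $x^*=\varphi(t_0)$, $\lambda^*=\lambda^\varphi(t_0)$ and $\Delta_\tau=[t_0-\tau,t_0+\tau]$. We divide the indices into free, stuck, pressed and neutral ones:
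\begin{align*}
F&=\{i:x_i^*\ne0\},&P&=\{i:x_i^*=0,\ |f_i(x^*)|\ge\mu,\ \lambda_i^*\ne0\},\\
S&=\{i:x^*_i=0,\ |f_i(x^*)|<\mu\},&N&=\{i:x_i^*=0,\ |f_i(x^*)|\ge\mu,\ \lambda_i^*=0\}.
\end{align*}
An index in $P\cup N$ is \emph{critical} if $|f_i(x^*)|=\mu$. When working near $t_0$ we reflect coordinates so that $x_i^*>0$ for $i\in F$ and $f_i(x^*)\ge\mu$ for $i\in P\cup N$. We then write $\beta_i(x)=f_i(x)-\mu$ and
\[
\cC_0=\{x:\ x_i=0\text{ for }i\in S\cup P,\ \ x_i\ge0\text{ for }i\in N\}.
\]
An estimate written in terms of $\tau$, such as $O(\tau)$ or $o(\tau)$, refers to $\tau\to0$. Its bound depends only on the data, $\varphi$ and $t_0$, and it holds once $\eps$ is small enough for the given $\tau$.

A sequence of paths $\psi$ is \emph{extremal} on an interval $\Delta$ if two conditions hold. First, $\psi\to\varphi$ uniformly on $\Delta$ and the actions on $\Delta$ converge. Second, $\psi$ minimizes $\int_\Delta(\frac12|\dot\psi|^2+V(\psi)+\tilde\ell(t,\psi))dt$ for its own endpoints. Here $\tilde\ell$ may depend on $\eps$, is $C^1$ in $x$, satisfies $|\nabla\tilde\ell-\nabla\ell|\le2$, and $(\nabla\tilde\ell-\nabla\ell)(t,\psi(t))\to0$ uniformly. The constant sequence $\varphi$ is extremal near $t_0$.

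\begin{lemma}\label{struct}
Let $t_0$ be regular. Then $\varphi$ is differentiable at $t_0$ and $\lambda^\varphi$ is continuous at $t_0$. Moreover $\lambda_i^*>0$ for $i\in P$, and $(Q\dot\varphi(t_0))_i=0$ for critical $i$. For small $\tau$ the following holds.

1) If $\psi$ is extremal on $\Delta\subset\Delta_\tau$, then on each compact subset of the interior of $\Delta$ it takes values in $\cC_0$ for small $\eps$.

2) If $\psi$ is extremal on $\Delta_{3\tau}$, then a.e.\ on $\Delta_\tau$
\begin{gather*}
\dot\psi=\dot\varphi(t_0)+O(\tau),\qquad\xi(\psi)=\xi(x^*)+O(\tau),\\
\psi_i=o(\tau^2),\ \ \dot\psi_i=o(\tau)\quad(i\in N),\qquad\beta_i(\psi)=O(\tau^2)\quad(i\text{ critical}).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\cC=\{x:x_i=0\text{ for }i\in S,\ x_i\ge0\text{ for }i\in P\cup N\}$. Near $x^*$ we have $\xi(x)=\xi(x^*)+O(|x-x^*|)$ on $\cC$, and $V\ge V(x^*)+c$ outside $\cC$, for some $c>0$. Suppose that a minimizing path stays near $x^*$ and is in $\cC$ at two times. Then it is in $\cC$ between these times, since otherwise its projection on $\cC$ would cost less. For $\varphi$, such times exist on both sides of $t_0$ by regularity. In particular $\lambda^\varphi$ is continuous at $t_0$. For an extremal sequence, such times exist in every fixed subinterval by \eqref{meas}. So we may assume that the paths lie in $\cC$.

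On $\{x_i>0\}$ the function $V$ is $C^1$ in $x_i$, with derivative $(Q\xi)_i$. The Euler--Lagrange equation is therefore
\begin{equation}\label{EL}
\ddot\psi_i=(Q\xi(\psi))_i+\partial_i\tilde\ell(t,\psi)\qquad\text{on }\{\psi_i>0\}.
\end{equation}
The right side is as close to $\lambda^*_i$ as we wish if $\tau$, and then $\eps$, are small. This gives $\dot\psi_i=\dot\varphi_i(t_0)+O(\tau)$ for $i\in F$.

Let $i\in P\cup N$. By regularity, the excursions of $\varphi_i$ that meet $\Delta_\tau$ have length $o(\tau)$. So \eqref{EL} gives $\varphi_i=o(\tau^2)$ and $\dot\varphi_i=o(\tau)$ on $\Delta_\tau$. Hence $\varphi$ is differentiable at $t_0$, and $\dot\varphi=\dot\varphi(t_0)+O(\tau)$. If $i$ is critical, the zeros of $\beta_i(\varphi)$ accumulate at $t_0$. Thus $(Q\dot\varphi(t_0))_i=0$ and $\beta_i(\varphi)=O(\tau^2)$. The bounds on $\varphi_i$ and $\beta_i(\varphi)$ pass to $\psi$ by uniform convergence.

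Now add $c\tau^2\omega((t-t_0)/\tau)$ to $\varphi_i$, where $c>0$ and $\omega\ge0$ is a smooth bump on $[-1,1]$. The jump of $V$ when $x_i$ becomes positive is $\frac12\beta_i(x)_-^2=O(\tau^4)$. So the cost changes by
$\tau^3\big(c\lambda_i^*\int_{-1}^1\omega+\frac12c^2\int_{-1}^1\omega'^2\big)+o(\tau^3)$.
This is nonnegative for all $c>0$, whence $\lambda_i^*\ge0$.

Finally suppose that $\psi_i(t)>0$, and move from $t$ in a time direction in which $\psi_i$ does not decrease. If $i\in P$, then \eqref{EL} gives $\psi_i(t\pm t')\ge\lambda_i^*t'^2/4$. For $\varphi$ this contradicts $\varphi_i=o(\tau^2)$, so $\varphi_i=0$ near $t_0$. For $\psi$ it then contradicts $\psi_i\to0$, which proves 1). If $i\in N$, moving for a time $\tau$ gives
$|\dot\psi_i(t)|\le\tau\sup_{\{\psi_i>0\}}|\ddot\psi_i|+2\tau^{-1}\sup\psi_i=o(\tau)$,
with suprema over $\Delta_{2\tau}$.
\end{proof}

Let $J_\eps^\varphi(\psi)$ be defined as $J_\eps(\psi)$, but with $\1_{\{\varphi_i=0\}}$ and $\lambda^\varphi$ in place of $\1_{\{|\psi_i|\le\eps\}}$ and $\lambda^\psi$. The next lemma uses a penalization in the manner of Ekeland's principle.

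\begin{lemma}\label{frozen}
Let $\psi\to\varphi$ uniformly and $(I+h)(\psi)\le H^0(h)+O(\delta^2)$. There is a sequence $\psi'$, extremal on every interval that avoids $t_1,\dots,t_l$, such that $(I+h)(\psi')\le(I+h)(\psi)$ and
\[
J_\eps(\psi)=J^\varphi_\eps(\psi)+o(1)=J_\eps^\varphi(\psi')+o(1).
\]
\end{lemma}

\begin{proof}
Put $\rho=\|\psi-\varphi\|$ and let $\psi'$ minimize
\[
(I+h_\rho)(\psi')+\eps^{1/6}\int_0^1\big(\sqrt{|\psi'-\psi|^2+\eps^4}-\eps^2\big)dt .
\]
Comparison with $\psi$ gives $(I+h_\rho)(\psi')\le(I+h)(\psi)$ and $\int_0^1|\psi'-\psi|\,dt=O(\eps^{7/6})$. By Lemma \ref{conv}, $\psi'$ is extremal. Since $|\psi'-\psi|/\eps\to0$ in measure, the second equality follows from the uniform continuity of $e$ for bounded $\lambda$.

For the first equality, note that the integrands are bounded and that $\lambda^\psi\to\lambda^\varphi$ in measure by \eqref{meas}. Both $i$-th integrands tend to $0$ in measure on the set where $\varphi_i\ne0$, or $|f_i(\varphi)|<\mu$, or $\lambda_i^\varphi=0$. Almost every other time is regular with $i\in P$. By Lemma \ref{struct} it has a neighbourhood on which $\psi_i'=0$ for small $\eps$. There $\1_{\{|\psi_i|\le\eps\}}\to1$ in measure.
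\end{proof}

\noindent{\bf IV) Short intervals.}
Fix $\eta\in(0,\frac12)$. By Vitali's theorem, finitely many disjoint intervals $\Delta_\tau$ with regular centres cover $[0,1]$ up to measure $\eta^3$. We take them to avoid $t_1,\dots,t_l$. Each $\tau$ is less than $\eta^3$, and less than a threshold depending only on the centre and $\eta$, which is determined by the arguments below.

Call these intervals $\Delta^k$. Let $D^k$ be the closed concentric interval of length $(1-\eta^3)|\Delta^k|$. The two components of $\Delta^k\setminus D^k$ are the \emph{margins}. Put $D=\bigcup_kD^k$ and $B=[0,1]\setminus D$, so that $|B|\le2\eta^3$. From now on $C$ does not depend on $\eta$, on the intervals or on $\eps$. The terms $O(\eps^2)$ and $o(\delta^2)$ may depend on $\eta$ and on the intervals.

Since $\lambda^\varphi$ is continuous at the centres, every sequence $\psi\to\varphi$ satisfies, for small $\eps$,
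\begin{equation}\label{riemann}
\Big|J_\eps^\varphi(\psi)-\sum_kj_k(\psi)\Big|\le C\eta,\qquad
j_k(\psi):=\sum_{i\in P}\int_{D^k}e\big(\lambda_i^*,\beta_i(\psi)/\delta\big)\,dt .
\end{equation}
In $j_k$, the objects $P$, $\lambda^*$ and $\beta$ refer to the centre of $\Delta^k$.

We next expand the cost on an interval $\Delta\subset\Delta^k$ that contains $D^k$ in its interior. Let $\dot\psi=f(\psi)-\mu s^\psi+p$, with $s_i^\psi\in\Sgn(\psi_i)$ and $p$ deterministic and bounded. Let $X$ solve the same equation with a control $v$, each coordinate having either the noise $\eps\,dW_i^D$ or no noise. Suppose that $Z=X-\psi$ is $O(\eps^2)$ at both ends of $\Delta$. With $u=v-p-QZ$, the drift of $Z_i$ is $u_i-\mu(s_i-s_i^\psi)$. By Lemma \ref{lip}, $\E\|Z\|^2\le C\tau\E\|u\|_2^2+O(\eps^2)$. Put $\theta=Qp+\nabla\ell(t,\psi)$. Expanding the square and $\ell$ gives
\begin{gather}
\Big|\E\int_\Delta\Big(\frac12|v|^2+\ell(t,X)-\frac12|p|^2-\ell(t,\psi)\Big)dt-\sum_i\cE_i\Big|\le C\tau\E\|u\|_2^2+O(\eps^2),\label{expand}\\
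\cE_i:=\E\int_\Delta\Big(\frac12u_i^2+p_iu_i+\theta_iZ_i\Big)dt .\notag
\end{gather}

Let $i\in P$ and $\beta=\beta_i(\psi)$, and suppose that $\psi_i=0$ and $p_i=-\beta_+$. Then $Y=X_i$ solves \eqref{cell}. An integration by parts gives
\begin{equation}\label{pressed}
\cE_i=\cE(u_i)+O(\eps^2),\qquad
\nu=\theta_i+\frac{d\beta_+}{dt}=(Q(p-\dot\psi))_i+\partial_i\ell(t,\psi)+(Q\dot\psi)_i\1_{\{\beta\le0\}} .
\end{equation}
Assume in addition that
\begin{equation}\label{close}
\psi=x^*+O(\tau),\qquad\dot\psi=\dot\varphi(t_0)+O(\tau),\qquad p-\dot\psi=\xi(x^*)+O(\tau).
\end{equation}
If $i$ is critical, then $\dot\beta=-(Q\dot\psi)_i=O(\tau)$. Otherwise $\beta$ is bounded below by a positive constant. In both cases Lemma \ref{airy} applies with $\lambda=\lambda_i^*$ when $\tau$ is small. All of this also holds with $\ell_\rho$ in place of $\ell$.

\section{Quantitative variational representation}

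Let $G$ be an $L$-Lipschitz function of a continuous path $w:[0,T]\to\R^d$ with $w(0)=0$. The \emph{cost} of a control $v$ is $\E[\frac12\|v\|_2^2+G(\int v+\eps W)]$. Put
\[
\G^\eps=-\eps^2\log\E\,e^{-G(\eps W)/\eps^2},\qquad\G^0=\min_{v\in L^2}\Big\{\frac12\|v\|_2^2+G\Big(\int v\Big)\Big\}.
\]
The \emph{tilted law} $\pi$ has density proportional to $e^{-G/\eps^2}$ with respect to the law of $\eps W$.

We use the Bou\'e--Dupuis representation \cite{BD} in the following form, which comes from F\"ollmer's entropy formula; see \cite{Le}. Every control costs at least $\G^\eps$. Conversely, if $\pi(\Omega')>0$, there is a control for which $\int v+\eps W$ has law $\pi(\,\cdot\mid\Omega')$ and whose cost is $\G^\eps-\eps^2\log\pi(\Omega')$.

The next lemma is a tool. Its proof follows the known bound on the Wills functional by covering numbers and local Gaussian widths \cite{Vi,Mo}, and keeps track of the variance of the control.

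\begin{lemma}\label{wills}
Put $R=L\sqrt T$. The following holds with $C$ depending only on $d$.

1) For each $\varrho>0$, path space has a Borel partition into at most $e^{CR/\varrho}$ sets with this property: if $\int v+\eps W$ lies a.s.\ in one of the sets, then $v$ costs at least
\[
\G^0+\tfrac14\Var(v)-\varrho^2-C\eps\sqrt{R\varrho}.
\]

2) $|\G^\eps-\G^0|\le CR^{2/3}\delta^2$.
\end{lemma}

\begin{proof}
We have $G(w)\ge\G^0-\inf_v\{\frac12\|v\|_2^2+L\|w-\int v\|\}$. This infimal convolution is convex and continuous in $w$. By Fenchel duality it equals
\[
\sup_{k\in K}\Big\{\int_0^Tk\cdot dw-\frac12\|k\|_2^2\Big\},
\]
where $K$ consists of the functions $k(t)=\nu((t,T])$ with $\nu$ a vector measure of total variation at most $L$. The monotone functions from $[0,1]$ to $[0,1]$ have $L^2$ metric entropy at most $C/\varrho$ at scale $\varrho$ \cite[Theorem 2.7.5]{VW}. So, for every $\varrho$, the set $K$ is a union of at most $e^{CR/\varrho}$ sets $K_j$, each contained in an $L^2$ ball of radius $\varrho$ with some centre $k_j$. Dudley's entropy bound gives $\E\sup_{K_j}\int_0^Tk\cdot dW\le C\sqrt{R\varrho}$.

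Partition path space according to the first $j$ for which the supremum over $K$ equals the supremum over $K_j$. If $w=\int v+\eps W$ is in the $j$-th set, then
\[
\tfrac12\|v\|_2^2+G(w)\ge\G^0+\tfrac12\inf_{k\in K_j}\|v-k\|_2^2-\eps\sup_{k\in K_j}\int_0^Tk\cdot dW .
\]
The infimum is at least $\frac12\|v-k_j\|_2^2-\varrho^2$. This proves 1).

Condition $\pi$ on its heaviest set, with $\varrho=(R\eps^2)^{1/3}$. By 1), $\G^\eps\ge\G^0-CR^{2/3}\delta^2$. For the converse consider, for any $\varrho>0$, the scalar equation
\begin{equation}\label{taboo}
dw=u\,dt+\eps\,dW,\qquad u=-\frac{\pi\eps^2}{2\varrho}\tan\frac{\pi w}{2\varrho},\qquad w(0)=0,
\end{equation}
where $\pi$ is now the usual number. It\^o's formula for $-\eps^2\log\cos(\pi w/2\varrho)$ shows that $|w|<\varrho$ and $\E\|u\|_2^2\le CT\eps^4/\varrho^2$. By symmetry $\E u=0$. Add such a control to each coordinate of a minimizer for $\G^0$. This gives $\G^\eps\le\G^0+CL\varrho+CT\eps^4/\varrho^2$, and we optimize in $\varrho$.
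\end{proof}

Taking $G=h\circ\Gamma$, we obtain $H^\eps(h)=H^0(h)+O(\delta^2)$.

\begin{lemma}\label{off}
Let $D\subset[0,T]$ be a finite union of intervals, with complement $B$. Put $\omega=C(L^2|B|)^{1/3}\delta^2$, with $C$ as in Lemma \ref{wills}.

1) Every control satisfies $\E[\frac12\|v\|_2^2+G(\int v+\eps W^D)]\ge\G^\eps-\omega$.

2) For some deterministic $v_B\in L^2(B)$, the functional $G_B(w)=\frac12\|v_B\|_2^2+G(\int v_B+w)$ satisfies $-\eps^2\log\E\,e^{-G_B(\eps W^D)/\eps^2}\le\G^\eps+\omega$.
\end{lemma}

\begin{proof}
The processes $W^B$ and $W^D$ are independent. They are Brownian motions after time changes that preserve the uniform norm.

Let $\hat G=\inf_{v_B}G_B$, which is $L$-Lipschitz. Lemma \ref{wills}, applied to $W^B$ with $W^D$ fixed, gives $\G^\eps\le\omega-\eps^2\log\E\,e^{-\hat G(\eps W^D)/\eps^2}$. Bound the last term by the cost of the control $v\1_D$, and take $v_B=v\1_B$ pathwise in $\hat G$. This proves 1).

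For 2), apply Lemma \ref{wills} to $W^B$ and to the $L$-Lipschitz functional $w\mapsto-\eps^2\log\E\,e^{-G(w+\eps W^D)/\eps^2}$.
\end{proof}

The last lemma removes the noise from a neutral coordinate.

\begin{lemma}\label{neutral}
Let $\Delta=[t_-,t_+]$ have length $T$, and let $\sigma/\mu>0$ be smaller than a suitable absolute constant. Let $\gamma(t)$ and $\Psi(t,x)$ satisfy
\[
\|\gamma\|+\int_\Delta|\dot\gamma|\,dt\le\sigma,\qquad\int_\Delta\operatorname{Lip}\Psi(t,\cdot)\,dt\le\sigma .
\]
Let $dY=(\alpha+r)dt+\eps\,dW^D$, where $\alpha$ is a control and $r\in\mu(1-\Sgn Y)$. Suppose that $Y(t_\pm)=c_\pm+O(\eps^2)$, where $c_\pm\ge0$ and $|c_+-c_-|\le\sigma T$. Then there is a deterministic solution $\psi\ge0$ of $\dot\psi=\alpha'+r'$, $r'\in\mu(1-\Sgn\psi)$, such that $\psi(t_\pm)=c_\pm$, $|\alpha'|+r'\le C\sigma$, and
\[
\int_\Delta\Big(\frac12\alpha'^2+\gamma r'+\Psi(t,\psi)\Big)dt\le\E\int_\Delta\Big(\frac12\alpha^2+\gamma r+\Psi(t,Y)\Big)dt+C(\sigma^2T)^{1/3}\delta^2+O(\eps^2).
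\]
\end{lemma}

\begin{proof}
Given $w$, solve $x=c_-+w+\int r$ with $r\in\mu(1-\Sgn x)$. Put $G_0(w)=\int_\Delta(\gamma r+\Psi(t,x))dt$. By Lemma \ref{lip} and an integration by parts, $G_0$ is $3\sigma$-Lipschitz. Let $G=G_0+M|x(t_+)-c_+|$, where $M/\sigma$ is a large absolute constant and $3M\le\mu$. Then $G$ is $3M$-Lipschitz. Let $\alpha'$ attain $\G^0$, and let $(\psi,r')$ be the corresponding solution. Lemmas \ref{wills} and \ref{off} give the stated inequality.

We have $|\alpha'|\le3M$, since otherwise truncation would lower the cost. Hence $\psi\ge0$ and $r'\le3M$. It remains to show that $a=|\psi(t_+)-c_+|$ vanishes.

Comparison with the segment from $c_-$ to $c_+$ gives $\|\alpha'\|_2^2+Ma\le C\sigma^2T$, with $C$ independent of $M/\sigma$. Suppose that $a>0$ and put $t=a/\sqrt{\sigma M}$, so that $t\le T/2$. Run the solution at speed $T/(T-t)$, multiplying $\alpha'$ and $r'$ by this factor. Then go to $c_+$ along a segment in time $t$. This is admissible, because $2r'\le2\mu$. The energy increases by at most $C\sigma^2t+a^2/(2t)$. The primitive of the control moves by at most $3Mt+a$. So the sum of the energy and $G_0$ increases by at most $C\sqrt{\sigma M}\,a$, while the penalty $Ma$ disappears. For $M/\sigma$ large this contradicts minimality.
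\end{proof}

\section{Second order large deviation: upper bound}

We bound the exponential moment from above. That is, we prove the inequality $\ge$ in Theorem \ref{main}. It suffices to do so along a subsequence of any given sequence $\eps\to0$.

Let $v$ represent the tilted law for $G=h\circ\Gamma$. Then $\E(I+h)(\Gamma(\int v))\to H^0(h)$. So the tilted laws of $X^\eps$ concentrate on the compact set $\M$. Pass to a weakly convergent subsequence, and take $\varphi\in\M$ in the support of the limit. If $\rho\to0$ slowly enough, the event $\|X^\eps-\varphi\|\le\rho$ has tilted probability at least $\eps$. Therefore
\[
H^\eps(h_\rho)\le H^\eps(h)+o(\delta^2).
\]
Fix $\eta$ and take the intervals of Section 3, IV) for this $\varphi$.

\medskip\noindent{\bf Step 1: an almost deterministic control.}
Apply Lemma \ref{off}, 2) to $G=h_\rho\circ\Gamma$. The value $\G_B^\eps=-\eps^2\log\E\,e^{-G_B(\eps W^D)/\eps^2}$ is at most $H^\eps(h)+C\eta\delta^2$. Consider $X=\Gamma(\int v_B+w)$ under the tilted law for $G_B$. By Lemma \ref{conv}, there is $\rho'\to0$ such that $\|X-\varphi\|\le\rho'$ with probability at least $\frac12$.

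Subdivide this event by the partition of Lemma \ref{wills} with $\varrho=\delta/\eta$. Subdivide it further according to the cubes of a grid of mesh $\eps^2$ that contain $X$ at the right ends of the $D^k$. The logarithm of the number of pieces is at most $C\eta/\delta+O(|\log\eps|)$. Condition on the heaviest piece. We obtain a control $v$, equal to $v_B$ on $B$, such that $X=\Gamma(\int v+\eps W^D)$ satisfies
\begin{equation}\label{start}
\E\Big[\frac12\|v\|_2^2+h_\rho(X)\Big]\le H^\eps(h)+C\eta\delta^2,\qquad\Var(v)\le C\eta^{-2}\delta^2 .
\end{equation}
The variance bound follows from both parts of Lemma \ref{wills} applied to $G_B$, since the cost is at most $\G_B^\eps+C\eta\delta^2$.

On each component of $B$ we have $X=\chi+O(\eps^2)$ a.s., where $\chi$ is a deterministic solution with control $v_B$ and $\chi(0)=x_0$. On each margin, replace $\chi$ by a minimizer of the action plus $\int\ell_\rho\,dt$ with the same endpoints, and replace $v$ by $\dot\chi+\xi(\chi)$. Apply Lemma \ref{lip} on the successive intervals. The new $X$ is within $O(\eps^2)$ of the old one on $D$, and of the new $\chi$ on $B$. So \eqref{start} still holds.

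By Lemma \ref{conv}, $\E\|v-v^0\|_2^2\to0$ and $\chi\to\varphi$ uniformly on $B$. Hence $\|X-\varphi\|$ is a.s.\ bounded by a deterministic quantity that tends to $0$, and $\chi$ is extremal on the margins.

Fix $k$. Let $t_\pm$ be the midpoints of the margins of $\Delta^k$, and let $\Delta=[t_-,t_+]$. By Lemma \ref{struct}, $\chi(t_\pm)\in\cC_0$. We shall construct a deterministic path $\psi$ from $\chi(t_-)$ to $\chi(t_+)$, with a control $p$, such that
\begin{multline}\label{goal}
\int_\Delta\Big(\frac12|p|^2+\ell_\rho(t,\psi)\Big)dt+\delta^2j_k(\psi)\\
\le\E\int_\Delta\Big(\frac12|v|^2+\ell_\rho(t,X)\Big)dt+C\eta\tau\delta^2+C\tau\Var(v\1_\Delta)+o(\delta^2).
\end{multline}
In Steps 2--5, the \emph{cost} is the expectation on the right side.

\medskip\noindent{\bf Step 2: stuck coordinates.}
Let $X_S$ and $v_S$ be the projections of $X$ and $v$ on the coordinates in $S$. Lemma \ref{stick} gives
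\[
\sup_{t\in\Delta}\E|X_S(t)|\le C_1\E\int_\Delta|v_S|^2dt+O(\eps^2),
\]
where $C_1$ depends on $t_0$ but not on $\tau$. Replace $X_S$ and $v_S$ by $0$ and remove their noise. Replace $v_i$ by $v_i-(QX_S)_i$ for $i\notin S$, so that the other coordinates are unchanged. The integrand of the cost increases by at most
\[
-\tfrac12|v_S|^2+C(2+|\E v|)\,|X_S|+C|X_S|\,|v-\E v|^2 .
\]
The last term contributes $o(\delta^2)$, by \eqref{start} and because $X_S\to0$ uniformly. Since $\int_\Delta(2+|\E v|)dt=O(\tau)$, the first term absorbs the second up to $O(\eps^2)$ when $\tau$ is small. So the cost increases by at most $o(\delta^2)$. From now on we keep $x_S=0$ and omit the indices in $S$.

\medskip\noindent{\bf Step 3: independence.}
Put $\alpha_i=\beta_i(X)+v_i$ and $r_i=\mu(1-s_i)\ge0$. Step 2 did not change these processes, and
\[
dX_i=(\alpha_i+r_i)\,dt+\eps\,dW_i^D .
\]
Put $m=\E X$ and $\tilde X=X-m$. Compare $X$, before Step 2, with the deterministic solution driven by $\E v$. By Lemma \ref{lip}, with all norms taken on $\Delta$,
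\begin{equation}\label{small}
\tau\Var(\alpha)+\sum_i\E\|\tilde X_i\|^2\le C\tau\Var(v\1_\Delta)+O(\eps^2).
\end{equation}
The field $\beta$ is the gradient of a quadratic function. By It\^o's formula the cost equals $c_0+\cF+O(\eps^2)$, where $c_0$ depends only on $\chi(t_\pm)$ and
\[
\cF=\E\int_\Delta\Big(\frac12|\alpha|^2+\beta(X)\cdot r+\Theta(t,X)\Big)dt,\qquad\Theta=\frac12|\beta|^2+\ell_\rho .
\]
This identity also holds, with $v:=\alpha-\beta(X)$, for the modified systems below.

We now realize the scalar systems $(X_i,\alpha_i,r_i,W_i)$ independently of each other, on a product space. Both before and after this change, It\^o's formula for $\tilde X\cdot Q\tilde X$ gives
\[
\E\int_\Delta Q\tilde X\cdot r\,dt=-\E\int_\Delta Q\tilde X\cdot(\alpha-\E\alpha)\,dt+O(\eps^2).
\]
Also $\beta(X)=\beta(m)-Q\tilde X$, and $\nabla\Theta$ is Lipschitz. So, by \eqref{small}, both values of $\cF$ are within $C\tau\Var(v\1_\Delta)+O(\eps^2)$ of
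\[
\int_\Delta\Big(\frac12\E|\alpha|^2+\beta(m)\cdot\E r+\Theta(t,m)\Big)dt ,
\]
which depends only on the laws of the scalar systems. Such an error is allowed in \eqref{goal}. We may therefore assume that the coordinates are independent.

\medskip\noindent{\bf Step 4: neutral coordinates.}
Let $r^0_i=\beta_i(\varphi)_-\1_{\{\varphi_i=0\}}$, which is $O(\tau^2)$. Since $\E v\to v^0$, we have $\E\alpha\to\dot\varphi-r^0$ in $L^2(\Delta)$. Since $m\to\varphi$, it follows that $\int_\Delta\E r\,dt\to\int_\Delta r^0dt$. Using $r_i\ge0$ and Lemma \ref{struct}, we get
\begin{equation}\label{slow}
\int_\Delta\big(|\dot m-\dot\varphi(t_0)|+|\E r|\big)dt=o(\tau).
\end{equation}

Fix $i\in N$. By independence, the part of $\cF$ that depends on the $i$-th system is
\[
\E\int_\Delta\Big(\frac12\alpha_i^2+\gamma r_i+\Psi(t,X_i)-Q_{ii}X_ir_i\Big)dt,
\]
where
\[
\gamma=\beta_i(m)+Q_{ii}m_i,\qquad\Psi(t,x)=\E\big[\Theta(t,X)|_{X_i:=x}\big]-x\sum_{j\ne i}Q_{ij}\E r_j .
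\]
The term $-Q_{ii}X_ir_i$ is nonnegative, and it vanishes for a nonnegative path.

For small $\eps$ we have $|X_i|\le\tau$, so we may truncate the argument of $\Psi$ to $[-\tau,\tau]$. Now $\partial_i\Theta(t_0,x^*)=\lambda_i^*=0$. With \eqref{slow} this gives $\int_\Delta\operatorname{Lip}\Psi(t,\cdot)\,dt=o(\tau)$. By Lemma \ref{struct}, $0\le\chi_i(t_\pm)=o(\tau^2)$. Put $\sigma=\eta^{3/2}\tau$.

If $i$ is critical, then \eqref{slow} and Lemma \ref{struct} give $\|\gamma\|+\int_\Delta|\dot\gamma|\,dt=o(\tau)$, and Lemma \ref{neutral} applies. If $i$ is not critical, then $\gamma r_i\ge0$. In this case we apply Lemma \ref{neutral} with $0$ in place of $\gamma$, and then replace the resulting pair $(\alpha_i',r_i')$ by $(\dot\psi_i,0)$. This does not increase $|\alpha_i'|$.

In both cases the $i$-th system is replaced by a deterministic system $(\psi_i,\alpha_i',r_i')$ with endpoints $\chi_i(t_\pm)$. It satisfies $|\alpha_i'|+r_i'\le C\tau$, hence $0\le\psi_i\le\tau$, and $\cF$ increases by at most $C\eta\tau\delta^2$. The bound \eqref{slow} is preserved. So we can treat all the indices in $N$ one after another.

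\medskip\noindent{\bf Step 5: free and pressed coordinates.}
Put $\psi_i=0$ for $i\in P$, and define
\[
\xi_i'=-\beta_i(\psi)\ \ (i\in F),\qquad\xi_i'=-\beta_i(\psi)_+\ \ (i\in P),\qquad\xi_i'=-\beta_i(\psi)-r_i'\ \ (i\in N).
\]
Let the free coordinates solve the boundary value problem
\[
\ddot\psi_i=(Q\xi')_i+\partial_i\ell_\rho(t,\psi),\qquad\psi_i(t_\pm)=\chi_i(t_\pm),\qquad i\in F .
\]
The right side is Lipschitz in $\psi$. For small $\tau$ the contraction principle gives a solution, with $\ddot\psi_i$ bounded uniformly in $\tau$. Then $p=\dot\psi+\xi'$ is a control that generates $\psi$, and \eqref{close} holds.

We use \eqref{expand} with $\ell_\rho$. For $i\in N$ we have $Z_i=u_i=0$. For $i\in F$ we have $s_i=s_i^\psi=1$ and $\theta_i=\dot p_i$, so $\cE_i=\frac12\E\|u_i\|_2^2+O(\eps^2)$. For $i\in P$, \eqref{pressed} and Lemma \ref{airy} give
\[
\cE_i\ge\eta'\E\|u_i\|_2^2+\delta^2\int_{D^k}\big(e(\lambda_i^*,\beta_i(\psi)/\delta)-\eta\big)dt-O(\eps^2).
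\]
For small $\tau$ the quadratic terms absorb the error in \eqref{expand}. This proves \eqref{goal}.

\medskip\noindent{\bf Conclusion.}
Join the paths $\psi$ by $\chi$ to obtain one path $\psi$ on $[0,1]$. Sum \eqref{goal} over $k$, and use \eqref{start} and $\tau\le\eta^3$. For small $\eps$ we find
\[
(I+h_\rho)(\psi)+\delta^2\sum_kj_k(\psi)\le H^\eps(h)+C\eta\delta^2 .
\]
The right side is $H^0(h)+O(\delta^2)$, so $\psi\to\varphi$ by Lemma \ref{conv}. Lemma \ref{frozen} and \eqref{riemann} then give
$(I+h)(\psi)+\delta^2J_\eps(\psi)\le H^\eps(h)+C\eta\delta^2$.
Since $\eta$ is arbitrary, the inequality $\ge$ follows.

\section{Second order large deviation: lower bound}

We prove the inequality $\le$ in Theorem \ref{main}. Let $\psi$ attain the infimum up to $o(\delta^2)$. The functional $J_\eps$ is nonnegative, and it is bounded in $\eps$ at each fixed path. Hence $(I+h)(\psi)\le H^0(h)+O(\delta^2)$. Along a subsequence, $\psi$ converges to some $\varphi\in\M$. By Lemma \ref{frozen}, we may assume that $\psi$ is extremal, and it suffices to show that
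\begin{equation}\label{goal2}
H^\eps(h)\le(I+h)(\psi)+\delta^2J_\eps^\varphi(\psi)+o(\delta^2).
\end{equation}

Fix $\eta$, take the intervals of Section 3, IV), and put $p=\dot\psi+\xi(\psi)$. By Lemma \ref{struct}, on each $\Delta^k$ the path $\psi$ lies in $\cC_0$ and satisfies \eqref{close}. Outside the $\Delta^k$ we take $v=p$. On $\Delta^k$ we choose scalar controls $u_i$ and solve
\[
dX_i=(f_i(\psi)+p_i+u_i-\mu s_i)\,dt+\eps\,dW_i^D,\qquad s_i\in\Sgn(X_i),
\]
starting from $\psi_i$. With $Z=X-\psi$ and $v=p+u+QZ$, we have $X=\Gamma(\int v+\eps W^D)$, provided that $Z$ vanishes at the right end of each $\Delta^k$.

To ensure this, after the right end $t'$ of $D^k$ we take $u_i=-Z_i(t')/\sqrt\eps$ until $Z_i$ vanishes, and $u_i=0$ afterwards. Since $(s_i-s_i^\psi)Z_i\ge0$, the return takes time at most $\sqrt\eps$, and $\int|u_i|\,dt\le|Z_i(t')|$ during it. In each case below $\E Z_i(t')^2=O(\eps^2)$, so the return adds $O(\eps^{3/2})$ to $\E\|u_i\|_2^2$. Before $t'$ we proceed as follows.

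\medskip
1) If $i\in F$, take $u_i=0$. Consider the symmetric event on which $\eps$ times the oscillation of $W_i$ over $D^k$ is less than $x_i^*/2$. Its complement has exponentially small probability. On this event $X_i>0$, so $Z_i$ and $u_i$ are linear in $W_i$. Hence $\cE_i=O(\eps^{3/2})$.

\medskip
2) If $i\in S$, take $u_i=0$. Here $p_i=0$, and $\E|Z_i|=O(\eps^2)$ by Lemma \ref{stick}. Again $\cE_i=O(\eps^{3/2})$.

\medskip
3) If $i\in P$, take the control of Lemma \ref{airy}, 2). By \eqref{pressed},
\[
\cE_i+\eta'\E\|u_i\|_2^2\le\delta^2\int_{D^k}\big(e(\lambda_i^*,\beta_i(\psi)/\delta)+\eta\big)dt+O(\eps^2).
\]

4) If $i\in N$, put $\varrho=\delta^2/\sqrt\eta$. On the left margin let $u_i$ be constant with integral $\varrho$. On $D^k$ use the control \eqref{taboo}. The sum of the integrated control and the noise then stays in $[0,2\varrho]$. Therefore
\[
|Z_i|\le4\varrho,\qquad\int_{\Delta^k}|\E u_i|\,dt\le5\varrho,\qquad\E\|u_i\|_2^2\le C\eta\tau\delta^2 .
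\]
If $i$ is critical, Lemma \ref{struct} gives $p_i=o(\tau)$ and $\int_{\Delta^k}|\theta_i|\,dt=o(\tau)$. If $i$ is not critical, then $Z_i\ge0$, $s_i=s_i^\psi=1$ and $p_i=\dot\psi_i-\beta_i(\psi)$. An integration by parts then gives
\[
\int_{\Delta^k}\big(p_i\E u_i+\theta_i\E Z_i\big)dt=\int_{\Delta^k}\big(\dot\psi_i\E u_i+\lambda_i^\psi\E Z_i\big)dt,
\]
where $\dot\psi_i=o(\tau)$ and $\int_{\Delta^k}|\lambda_i^\psi|\,dt=o(\tau)$. In both cases the linear part of $\cE_i$ is $o(\tau)\varrho$. So $\cE_i\le C\eta\tau\delta^2$ for small $\tau$.

\medskip
Insert these bounds in \eqref{expand} and sum over $k$. Since $X=\psi$ at $t_1,\dots,t_l$, we get
\[
\E\Big[\frac12\|v\|_2^2+h(X)\Big]\le(I+h)(\psi)+\delta^2\sum_kj_k(\psi)+C\eta\delta^2 .
\]
By Lemma \ref{off}, the left side is at least $H^\eps(h)-C\eta\delta^2$. Now \eqref{riemann} gives \eqref{goal2}, because $\eta$ is arbitrary. Theorem \ref{main} is proved. \qed

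\section{Different formulations and examples}\label{last}

\begin{proof}[Proof of Corollary \ref{cor}]
1) Under the hypothesis, dominated convergence gives $J_\eps(\varphi)\to J(\varphi)$ for $\varphi\in\M$. It also gives $J_\eps^\varphi(\psi)\to J(\varphi)$ whenever $\psi\to\varphi$. The first limit bounds the upper limit of $\delta^{-2}(H^\eps-H^0)$ by $\inf_\M J$. The almost minimizers in Theorem \ref{main} converge along subsequences to points $\varphi\in\M$. By Lemma \ref{frozen} and the second limit, the lower limit is at least $J(\varphi)$ for some $\varphi\in\M$. This proves \eqref{two}, and shows that the minimum is attained.

\medskip
2) Let $\ell=0$ and $\varphi\in\M$. Suppose that a type with a critical index $i$ occurs on a set $E$ of regular times of positive measure. Let $A_j$ be the columns of $A$. Let $F'$ consist of $F$ and of the noncritical indices in $P\cup N$, so that $i\notin F'$. There are finitely many types, and reflections preserve the Lebesgue measure of sets of matrices. So it suffices to exclude this one type, with our sign convention, for almost every $A$.

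Put $M_F=\sum_{j\in F}A_jA_j^\top$, define $M_{F'}$ likewise, and let $c=\mu\sum_{j\in F'}A_j$. The function $\zeta=y-\sum_{j\in F}\varphi_jA_j$ has a Lipschitz derivative near each point of $E$. By \eqref{EL}, a.e.\ on $E$,
\[
A_i\cdot\zeta=\mu,\qquad\ddot\zeta=\omega:=M_F(M_{F'}\zeta-c).
\]
Let $\mathcal L$ be the span of the $A_j$, $j\in F$, and let $M$ be the restriction of $M_FM_{F'}$ to $\mathcal L$. A locally Lipschitz function that is a.e.\ constant on $E$ has zero derivative a.e.\ on $E$. Using this repeatedly, we find $A_i\cdot M^k\omega=0$ a.e.\ on $E$, for all $k\ge0$.

For almost every $(A_j)_{j\in F'}$, the matrix $M_FM_{F'}$ has $n'=\min(n,|F|)$ distinct nonzero eigenvalues. Indeed, this is the nonvanishing of a polynomial in the entries. It holds when $n'$ columns in $F$ are orthogonal with distinct nonzero lengths and all other columns vanish. So, almost surely, $M$ is invertible with simple spectrum. For almost every $A_i$, the forms $A_i\cdot M^k$ then span the dual of $\mathcal L$, and thus $\omega=0$.

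The equation $\omega=0$ has exactly one solution $\zeta^*\in y+\mathcal L$, also when $F$ is empty. This solution does not depend on $A_i$, $x_0$ or $h$. But $A_i\cdot\zeta^*\ne\mu$ for almost every $A_i$. So for almost every $A$ no such set $E$ exists, and 1) applies.

\medskip
3) Let $p_t(x,x')$ be the transition density of \eqref{sde} and $P_t$ its semigroup. We use two known results.

First, consider a diffusion with unit noise and measurable drift $b$ such that $|b(0)|\le K$ and $|b(x)-b(x')|\le K(1\vee|x-x'|)$. It has a continuous positive transition density, which at time $1$ is bounded by a constant depending on $K$ and $d$ \cite[Theorem 1.2]{MPZ}. Applied to $\eps^{-2}X^\eps(\eps^2t)$, this gives $p_t\le C\eps^{-2d}$ for $t\ge\eps^2$.

Second, for a convex potential, bounded continuous $\phi\ge0$ and $a>1$, Wang's inequality \cite{Wa} states that
\[
(P_t\phi(x))^a\le P_t(\phi^a)(x')\,\exp\frac{a|x-x'|^2}{2(a-1)\eps^2t}.
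\]
It extends to our $U$ by smoothing. If $0<\phi\le1$, optimizing in $a$ shows that $(-\eps^2\log P_{1/2}\phi)^{1/2}$ is $1$-Lipschitz.

Take $\phi=p_{1/2}(\cdot,x_0)/(C\eps^{-2d})$. By reversibility, $p^\eps(x)=p_1(x,x_0)e^{2(U(x_0)-U(x))/\eps^2}$. By tightness of $X^\eps(1)$, the maximum of $p^\eps$ over a large fixed ball is bounded below. It follows that $-\eps^2\log p^\eps$ is bounded and Lipschitz on bounded sets, uniformly in small $\eps$. Hence, for $h(\psi)=K|\psi(1)-x_1|$ and every large $K$,
\[
H^\eps(h)=-\eps^2\log p^\eps(x_1)+O(\eps^2|\log\eps|).
\]
In particular $H^0(h)$ is the same for all large $K$. So, for large $K$, the set $\M$ consists of the minimizers of $I$ among the paths that end at $x_1$. Now apply 2).
\end{proof}

In both examples we use the bound $\|\psi-x_0\|\le\sqrt{2I(\psi)}+|\xi(x_0)|$, which follows from the monotonicity of $\partial U$.

\medskip\noindent{\bf Example 1: a positive second term for a linear function of the endpoint.}
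Take $n=1$, $d=2$, $\mu=1$, $A=(\frac1{10},\frac1{20})$, $y=11.15$, $x_0=(0,3)$ and $h(\psi)=\psi_1(1)$. At $x=(x_1,x_2)$ we have $f=(2\vartheta,\vartheta)$, where $\vartheta=0.55-(2x_1+x_2-3)/400$. Also $|\xi(x_0)|<0.47$.

The constant path costs less than $0.11$. So every minimizer has $\sqrt{2I}<2.5$ and stays in the ball $|x-x_0|<3$. In this ball $x_2>0$ and $0.53<\vartheta<0.57$. For $x_1\ge0$ we have $\partial_1V=(Q\xi)_1=(3-5\vartheta)/200>0$. For $x_1<0$ we have $V(x)>2>V(0,x_2)$. Moreover $U(x)+x_1\ge U(0,x_2)$. By \eqref{action}, every minimizer therefore has $\varphi_1\equiv0$.

Along every minimizer $f_1>\mu$ and $\lambda_1^\varphi>0.15/200$. Thus \eqref{two} holds with $\min_\M J>0$. The convergence in \eqref{laplace} then has the exact order $\eps^{4/3}$.

\medskip\noindent{\bf Example 2: the Robin regime.}
Take $n=d=2$, $\mu=1$, $x_0=(0,1)$, and unit columns $A_1,A_2$ with $A_1\cdot A_2=c\in(-1,1)$. Choose $y$ with $f(x_0)=(1,1)$, so that $x_0$ is the lasso solution. Let $h(\psi)=\frac1{10}\int_0^1\psi_1\,dt$. We claim that $H^0(h)=0$ and
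\begin{equation}\label{robin}
\lim_{\eps\to0}\frac{H^\eps(h)}{\eps^{4/3}}=\min_{\zeta(0)=0}\int_0^1\Big(\frac12(\dot\zeta+\zeta)^2+\frac12(c\zeta)_-^2+e\big(\tfrac1{10},-c\zeta\big)\Big)dt>0 .
\end{equation}

Paths with $(I+h)(\psi)\le o(1)$ stay within $\frac14$ of $x_0$. In this ball $\beta(x)=-Q(x-x_0)$, and $|\xi_1|\ge\frac32$ where the first coordinate is negative. With $\bar\psi=\psi-x_0$, formula \eqref{action} gives
\[
(I+h)(\psi)\ge\frac12\bar\psi(1)\cdot Q\bar\psi(1)+\int_0^1\Big(\frac12|\dot\psi|^2+\frac12\beta_2(\psi)^2+\frac12\beta_1(\psi)_+^2+\frac{|\psi_1|}{10}\Big)dt,
\]
with equality if $\psi_1\equiv0$. So the constant path is the only minimizer.

For the almost minimizers in Theorem \ref{main}, $\bar\psi/\delta$ is bounded in $H^1$ and $\int_0^1|\psi_1|\,dt=O(\delta^2)$. Along subsequences, $\bar\psi/\delta$ therefore converges to some $(0,\zeta)$, uniformly and weakly in $H^1$. Lemma \ref{frozen} gives the lower bound in \eqref{robin}. The paths $x_0+\delta(0,\zeta)$ give the upper bound. The minimum is positive because $e(\frac1{10},b)>0$ for finite $b$.

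Here $\min_\M J=0$, so \eqref{two} fails. For $c=0$ the limit is the Neumann value $2^{-1/3}|a_1'|\,10^{-2/3}$. For $c\ne0$ it is strictly smaller, since $e(\frac1{10},\cdot)$ has a positive derivative at $0$. The optimal $\zeta$ then describes a displacement of order $\eps^{2/3}$ in the active coordinate, which makes the hyperplane $\{x_1=0\}$ slightly attracting.

\end{document}
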